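# Optimal and Improving Moves in the Isotropic Gradient MRF Model: A Complexity Trichotomy

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study move algorithms for the isotropic gradient MRF model on a two-dimensional lattice, with a fixed finite label set, a rational semi-metric on the labels, and arbitrary data terms. Nasihatkon and Hartley characterized the binary update policies whose moves are submodular. We determine the complexity of a move for every state-preserving policy, including multi-label and location-dependent ones. There are three cases, distinguished by a graph with at most one vertex per label. In the first, one minimum cut gives the optimal move. In the second, the optimal move is NP-hard, but minimum cuts find an improving move whenever one exists. In the third, it is NP-complete to decide whether an improving move exists. Under the Exponential Time Hypothesis, the hard problems take time $2^{\Theta(\sqrt n)}$ on $n$ pixels. Alpha-expansion on four or more ordered labels is in the third case.**

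## I. INTRODUCTION

Regularizers defined on the horizontal and vertical edges of a lattice favour the axis directions. To reduce this bias, Nasihatkon and Hartley [1] use the 3-clique potential

$$T(x_i,x_j,x_k)=\sqrt{d(x_i,x_j)^2+d(x_i,x_k)^2},\tag{1}$$

where $j$ is a horizontal and $k$ a vertical neighbour of pixel $i$. The labels come from a set $\mathcal L$ of size $M$. The distance $d$ is a semi-metric: it is symmetric, and it is positive except that $d(x,x)=0$. With $\mathcal C^3$ the set of all such cliques in a rectangular lattice of $n$ pixels, the energy is

$$E(\mathbf x)=\sum_{(i,j,k)\in\mathcal C^3}T(x_i,x_j,x_k)+\sum_i f_i(x_i).\tag{2}$$

A move algorithm [2] lowers (2) by repeatedly solving a restricted problem. In [1], a pixel with current label $y$ chooses between two labels $y^0$ and $y^1$, one of which is $y$. The main theorem there states that the resulting binary problem is always submodular if and only if

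$$\big(d(x,y^1)-d(x,y^0)\big)\big(d(x,z^1)-d(x,z^0)\big)\ge0\quad\text{for all }x,y,z\in\mathcal L.\tag{3}$$

This tells us when one method applies. It does not tell us whether the remaining moves can be computed in another way, and it does not cover moves with more than two choices. Moreover, a move algorithm does not need the best move in order to progress, only one that lowers the energy.

Here we settle these questions. Unless P = NP, condition (3), up to renaming the two choices, is the exact condition for computing the *optimal* move of such a policy in polynomial time. A strictly weaker condition is the exact one for finding an *improving* move. Both results extend to policies that depend on location, such as fusion moves [3]. If a policy offers some pixel three labels, as range moves [4] do, then both problems are hard.

Sufficient conditions for submodular moves with higher-order potentials were given in [5]. The closest hardness results are those for non-submodular terms [6], for planar spin glasses in a field [7], and the dichotomies for conservative valued constraint problems on general [8] and planar [9] instances. These concern exact minimization, and the reduction may choose where the interactions are placed or how they are weighted. In (2) every clique is present with weight one, and only the data terms are free. Those results also do not classify the existence of an improving move.

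Several of our tools are known. A graph on ordered pairs of labels is used in [8], [9]. Renaming labels to obtain submodularity goes back to balance in signed graphs [10]; see also [11]. Our splitting of a move resembles the use of separate upward and downward steps for convex priors [12]. The reduction uses the exclusive-or crossover [13] in a crossbar layout similar to that of [14].

We first give two examples and define the general move problem. We then prove the classification and apply it to ordered and unordered labels.

## II. MOTIVATION

### A. Ordered Labels

Let $\mathcal L=\{0,\dots,M-1\}$ and $d(x,y)=|x-y|$, with $M\ge6$. Take a $2\times2$ lattice labeled $0$ on the left and $2$ on the right. At each pixel, let the data term be $0$ for the current label and for the label $5$, and $9$ otherwise. The current energy is $8$ and the minimum is $0$.

Any other label costs at least $9$. Moving pixels of only one column to $5$ leaves a distance of at least $2$ on both horizontal edges, and so costs at least $8$. An improving move must therefore offer $5$ to both $0$ and $2$. Comparing $x=3$ with $x=5$ shows that this violates (3), however the choices are named.

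Thus every algorithm built from policies satisfying (3) can stop at an unbounded multiple of the minimum. We would like to know whether any other policy is usable.

### B. Unordered Labels

Let $d(x,y)=1(x\ne y)$ and $M\ge3$. The policy that offers $y+1$ to each $y<M-1$ violates (3) if choice $0$ means keeping the label. It satisfies (3) if choice $0$ means the even label of each pair. So a failure of (3) may be only a matter of naming.

For the cyclic policy $0\to1\to2\to0$, no naming satisfies (3). We shall see that its optimal move is NP-hard, although an improving move is easy to find.

## III. THE GENERAL MOVE PROBLEM

A *menu* is a pair $(y,P)$ with $y\in P\subseteq\mathcal L$. It allows a pixel with current label $y$ to take any label in $P$. The requirement $y\in P$ is the state preservation property of [1].

A *policy* is a set of menus containing at least one menu for each $y$. It is *binary* if always $|P|\le2$, and *label-determined* if each $y$ has exactly one menu. The policies of [1] are the binary label-determined ones. Allowing several menus for one label lets the offer depend on the location or on the neighbours.

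We fix $\mathcal L$, a rational-valued $d$, and a policy. An instance consists of a lattice with sides of length at least two, rational data terms $f_i$, and a menu $(\bar x_i,P_i)$ of the policy for each pixel. A *move* is a labeling in $\prod_iP_i$. It is *optimal* if it minimizes $E$ over this set, and *improving* if its energy is less than $E(\bar{\mathbf x})$. All energies lie in one fixed real algebraic number field, so they can be added and compared exactly in polynomial time.

For an ordered pair $p=(p^0,p^1)$ of distinct labels, put

$$\sigma_x(p)=\operatorname{sign}\big(d(x,p^1)-d(x,p^0)\big).$$

Note that $\sigma_{p^0}(p)=1$ and $\sigma_{p^1}(p)=-1$, and that reversing $p$ negates all its signs. Two pairs $p,q$ *agree* at $x$ if $\sigma_x(p)\sigma_x(q)>0$, and *conflict* at $x$ if this product is negative. We say that they agree, or conflict, if they do so at some label. They may do both.

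An *arc* of the policy is a pair $(y,z)$ with $z\in P\setminus\{y\}$ for some menu $(y,P)$. The connected components of the agreement relation on arcs are called *classes*. Arcs with the same first label agree, so there are at most $M$ classes.

**Definition 1.** *The* conflict graph *has the classes as vertices. Two classes, possibly equal, are joined if an arc of one conflicts with an arc of the other. A policy is* coherent *if it is binary and this graph has no loop. It is* polarized *if it is binary and this graph is bipartite.*

A polarized policy is coherent, and both properties can be checked by a graph search.

**Lemma 1.** *Consider the arcs in a set of classes. Some of them can be reversed so that no two of the resulting pairs conflict if and only if these classes induce a bipartite subgraph.*

*Proof:* No conflict remains exactly when agreeing arcs are treated alike and conflicting arcs are treated differently. Such a choice is constant on each class, and is the same as a proper two-colouring of the classes. ■

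Condition (3) says that no two of the pairs $(y^0,y^1)$ with $y^0\neq y^1$ conflict. Hence a policy of [1] is polarized exactly when its choices can be named so that (3) holds.

## IV. TRACTABILITY IN THE ISOTROPIC GRADIENT MODEL

Our main result is the following.

**Theorem 1.** *Fix a finite label set, a rational semi-metric and a policy, and let the data terms be part of the input.*

*(i) If the policy is polarized, an optimal move is found by one minimum cut.*

*(ii) If it is coherent but not polarized, finding an optimal move is NP-hard. However, at most $M$ minimum cuts find a move achieving at least $1/M$ of the largest possible decrease in energy. In particular, they find an improving move whenever one exists.*

*(iii) If it is not coherent, deciding whether an improving move exists is NP-complete.*

*In cases (ii) and (iii), for every fixed $\eta>0$, it is NP-hard to find a move whose energy is within $n^{1-\eta}$ of the optimal one. Up to factors polynomial in the input length, the hard problems in (ii) and (iii) can be solved in time $2^{O(\sqrt n)}$, but not in time $2^{o(\sqrt n)}$ unless the Exponential Time Hypothesis (ETH) fails.*

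We begin with a single clique, then give the algorithms, and then the reduction.

### A. Interaction on a Single 3-Clique

A function $e$ of two bits is *submodular* if $e(0,1)+e(1,0)\ge e(0,0)+e(1,1)$, and *supermodular* if the reverse inequality holds. A function of several bits is submodular if all its restrictions to two bits are. A submodular sum of terms of at most three bits can be minimized by one minimum cut, in a graph constructed in polynomial time [6].

The next lemma is the calculation behind Theorem 1 of [1], in the form that we need.

**Lemma 2.** *Let $p,q$ be ordered pairs of distinct labels.*

*(a) The number*
$$\Gamma_x(p,q)=T(x,p^0,q^1)+T(x,p^1,q^0)-T(x,p^0,q^0)-T(x,p^1,q^1)$$
*has sign $\sigma_x(p)\sigma_x(q)$.*

*(b) Give two pixels the labels $p^u$ and $q^v$, and fix all other labels. As a function of $(u,v)$, the energy is submodular if $p,q$ do not conflict, and supermodular if they do not agree.*

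*Proof:* For a strictly concave function $\varphi$, the expression
$$\varphi(\alpha+\beta')+\varphi(\alpha'+\beta)-\varphi(\alpha+\beta)-\varphi(\alpha'+\beta')$$
has the sign of $(\alpha'-\alpha)(\beta'-\beta)$. Applying this to the square root and the squared distances gives (a).

For (b), suppose that $p,q$ do not conflict, and take a clique containing both pixels. If neither pixel is its centre, use (a). Otherwise, by symmetry, let the centre carry $p^u$, and let $t$ be the third label. Absence of conflict at $p^0$ and at $p^1$ gives
$$d(p^0,q^1)\ge d(p^0,q^0),\qquad d(p^1,q^0)\ge d(p^1,q^1).$$
So $T(p^0,q^1,t)\ge T(p^0,q^0,t)$ and $T(p^1,q^0,t)\ge T(p^1,q^1,t)$. Adding these proves submodularity. The second claim follows by reversing $q$. ■

### B. Moves for Coherent Policies

**Proposition 1.** *Let the policy be coherent, and partition its classes into $k$ groups, each inducing a bipartite subgraph. Then $k$ minimum cuts find a move achieving at least $1/k$ of the largest possible decrease.*

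*Proof:* Each pixel with two choices has an arc, and hence a class and a group. For a set $U$ of such pixels, let $\Delta(U)$ be the change in energy when exactly the pixels in $U$ change their labels.

Suppose that no class occurs in both $U=\{i_1,\dots,i_a\}$ and $U'=\{j_1,\dots,j_b\}$. Put $\Delta_{s,t}=\Delta(\{i_1,\dots,i_s,j_1,\dots,j_t\})$. Then
$$\Delta(U\cup U')-\Delta(U)-\Delta(U')=\sum_{s=1}^a\sum_{t=1}^b\big(\Delta_{s,t}-\Delta_{s-1,t}-\Delta_{s,t-1}+\Delta_{s-1,t-1}\big).$$
Arcs in different classes do not agree, so every summand is nonnegative by Lemma 2(b).

Now let $U$ give an optimal move, and split it by groups into $U_1,\dots,U_k$. We obtain $\Delta(U)\ge\sum_s\Delta(U_s)$, so $\Delta(U_s)\le\Delta(U)/k$ for some $s$.

It therefore suffices to minimize $\Delta$ within each group, holding the other pixels fixed, and to return the best result. By Lemmas 1 and 2(b), each of these problems is submodular after reversing some arcs. Each is thus solved by one minimum cut. ■

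### C. Hardness of the Remaining Problems

A *grid polynomial* is a multilinear quadratic polynomial $G$ with integer coefficients and no constant term, which has one bit for each vertex of a square grid and has quadratic terms only on grid edges. Thus $G(\mathbf 0)=0$. We first show that it is hard to decide whether $\mathbf 0$ is a minimizer.

**Lemma 3.** *Given a graph on $N-1$ vertices and an integer $1\le k<N$, one can construct in polynomial time a grid polynomial $G$ on the $5N\times5N$ grid such that $\min G<0$ if and only if the graph has an independent set of size $k$. Its coefficients are bounded by a polynomial in $N$.*

*Proof:* Start with
$$g(\mathbf w)=(k-1)w_N-w_N\sum_{i<N}w_i+\sum_{\text{edges }ij}w_iw_j.$$
If $w_N=0$, then $g\ge0$. If $w_N=1$, the minimum is $k-1$ minus the independence number, since any vertex set becomes independent after deleting one endpoint of each edge inside it. So $g$ has a negative value exactly in the required case.

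Divide the grid into $N\times N$ copies of the tile below. Each letter marks a connected region.

```
A B B B C
A P B Q C
A Z Z Z C
A R D D C
A A D D C
```

A *tie* is a term $(u-u')^2$ on a grid edge. Place ties on:

- all edges inside a region;
- one edge from each $C$ to the $A$ of the next tile on the right;
- one edge from each $D$ to the $B$ of the next tile below;
- one edge between $A$ and $B$ in each diagonal tile.

Let $G_2$ be the sum of the ties. Next, expand for each tile
$$(A+B+Z-2P)^2+(B+C+Z-2Q)^2+(A+D+Z-2R)^2\tag{4}$$
as a multilinear polynomial. Any two regions occurring in the same square are adjacent in the tile. Place each product on an edge joining its two regions, and each linear term on a vertex of its region. Let $G_1$ be the sum over all tiles.

Finally, place each term $w_iw_j$ of $g$ on an edge between $A$ and $B$ in tile $(i,j)$, and the linear term in the region $A$ of tile $(N,N)$. Call the result $G_0$, and put
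$$G=G_0+\Lambda_1G_1+\Lambda_2G_2.$$
Here $\Lambda_1$ is one more than the sum of the absolute coefficients of $G_0$, and $\Lambda_2$ is one more than that of $G_0+\Lambda_1G_1$.

If $G<0$, all ties must vanish, and then all the squares in (4) must vanish. Hence $Z=A\oplus B$, $C=A$ and $D=B$ in every tile. Row $i$ and column $i$ of the tiles therefore carry a common bit $w_i$, and $G=g(\mathbf w)$. Conversely, every $\mathbf w$ extends to an assignment with $G_1=G_2=0$ and $G=g(\mathbf w)$. ■

To simulate $G$ we need the following consequence of Definition 1.

**Lemma 4.** *If a policy is not polarized, there is a chain $p_0,\dots,p_m=p_0$ of arcs or reversed arcs in which $p_{t-1},p_t$ agree for $1\le t<m$, and one of the following holds:*

*(a) $p_{m-1}$ and $p_m$ conflict;*

*(b) $p_{m-1}=(y,b)$ and $p_m=(y,a)$, where some menu $(y,P)$ contains the three distinct labels $y,a,b$.*

*If the policy is not coherent, the chain can be chosen to consist of arcs, with none reversed.*

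*Proof:* If the policy is not binary, take $(y,a),(y,b),(y,a)$. If the conflict graph has a loop, join two conflicting arcs of one class by a path of agreements, and return by the conflict.

Otherwise the conflict graph has an odd cycle. This gives a closed walk of arcs whose steps are agreements and an odd number of conflicts. Reverse $p_1,\dots,p_{m-1}$ in turn, as needed, to make the first $m-1$ steps agreements. Reversal preserves the parity of the number of conflict steps, so the last step is a conflict. ■

The last sentence of the lemma is what separates cases (ii) and (iii). It lets the current labeling play the role of $\mathbf 0$.

**Proposition 2.** *Fix a policy that is not polarized. There is a rational constant $J_0>0$ with the following property. Given a nonzero grid polynomial $G$ on $n_0$ vertices, let $\theta$ be $J_0$ divided by its largest absolute coefficient. One can construct in polynomial time an instance with $O(n_0)$ pixels such that:*

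*(a) any move within $\tau$ of the optimum yields, in polynomial time, bits $\mathbf u$ with $G(\mathbf u)\le\min G+\frac12+\tau/\theta$;*

*(b) if the policy is not coherent, an improving move exists if and only if $\min G<0$.*

*Proof:* Fix the chain of Lemma 4. We assign to each pixel a set of *intended* labels inside a menu. A *pinned* pixel has one intended label, which is its current label. A pixel *carrying* a pair $p$ of the chain has a menu containing the corresponding arc, and its intended labels $p^u$ are encoded by a bit $u$.

A pixel lies in at most 12 cliques, so changing its label changes the regularizer by less than $17\max d$. At the end, we make the data cost of every unintended label exceed those of the intended ones by this amount. Replacing an unintended label by an intended one then lowers the energy, so only intended labelings need be considered.

*Step 1: Links.* Call a $2\times2$ block of pixels a *cell*. A *link* with label $x$ is a cell in which two opposite corners are pinned to $x$. If its other corners have labels $z,z'$, its four cliques cost
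$$2T(x,z,z')+T(z,x,x)+T(z',x,x).$$
We may add or cancel any function of a single pixel by adjusting the data terms. We use this freedom to put the link costs in convenient forms.

Suppose that the two corners carry $p,q$, with bits $u,v$. The coefficient of $uv$ is $-2\Gamma_x(p,q)$. Put $J=2|\Gamma_x(p,q)|$. If $p,q$ agree at $x$, then $J>0$ by Lemma 2(a), and for any $c\in[0,J]$ we can make the cost
$$c\,u(1-v)+(J-c)\,v(1-u).\tag{5}$$
If they conflict at $x$, then again $J>0$, and we can make the cost $Juv$. In case (a) of Lemma 4, this link between $p_{m-1}$ and $p_m$ is called the *blocker*.

In case (b), the blocker consists of two links sharing a middle pixel. This pixel has current label $y$ and an intended label $w\in\{y,a,b\}$. The first link has label $b$, and its other end carries $(y,b)$ with bit $u$. The second has label $a$, and its other end carries $(y,a)$ with bit $v$. For $x\in\{a,b\}$ put
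$$F_x(w)=2T(x,y,w)-2T(x,x,w).$$
By strict concavity of the square root, $F_x(w)$ is strictly decreasing in $d(x,w)$. So its unique maximizer is $w=x$. Up to functions of single pixels, the two links cost $-uF_b(w)-vF_a(w)$, and we make their cost
$$u\big(F_b(b)-F_b(w)\big)+v\big(F_a(a)-F_a(w)\big).$$
This is nonnegative and vanishes when $u=v=0$. Its minimum over $w$ is $Juv$ for some $J>0$, because $w$ cannot equal both $a$ and $b$.

A *plain* link joins two pixels carrying $p_0$ and has label $p_0^0$, at which $p_0$ agrees with itself. Let $J_0$ be a positive rational lower bound for the values $J$ of the plain link, the agreeing links of the chain, and the blocker.

*Step 2: Wires.* Let $\kappa$ be two more than the number of links needed for the chain. For any $c\in[0,J_0]$, we build two paths of $\kappa$ links. Their ends carry $p_0$, with bits $u$ and $u'$. Both paths start with a plain link of cost (5).

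In the first path, all later links are plain and have cost $Js(1-s')$, where $s,s'$ are consecutive bits. If $u=0$, setting all interior bits to $0$ costs nothing. If $u=u'=1$, setting them to $1$ costs nothing. If $u=1$ and $u'=0$, some link goes from $1$ to $0$ and costs at least $c$; making this the first link costs exactly $c$. The minimum cost is therefore
$$c\,u(1-u').\tag{6}$$

In the second path, the first link is followed by the agreeing links of the chain, each with cost $Js(1-s')$ for its own $J$. Then come the blocker and a plain link of cost $Ju'(1-s)$, where $s$ is the last interior bit.

Unless $u=u'=1$, copying $u$ and $u'$ up to the two ends of the blocker allows cost zero. If $u=u'=1$, either some link fails to pass a $1$ towards the blocker, or both ends of the blocker are $1$. Either costs at least $c$. Setting the interior bits before the blocker to $0$, and the one after it to $1$, allows cost exactly $c$. The minimum cost is therefore
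$$c\,uu'.\tag{7}$$

*Step 3: Layout.* Draw the grid of $G$ in $\mathbb Z^2$ with spacing $\kappa$, so that each edge consists of $\kappa$ unit segments. Map the plane to the pixel lattice by $(X,Y)\mapsto(X+Y,X-Y)$. Integer points become the pixels of even coordinate sum, and centres of unit squares become the other pixels. Each unit segment corresponds to one cell, whose corners are its two endpoints and the centres of the two squares beside it. Take a square lattice of $O(n_0)$ pixels containing all these cells.

On an edge whose coefficient in $G$ is $\gamma$, lay a wire with $c=\theta|\gamma|$. Use (6) if $\gamma<0$ and (7) otherwise. Pin the two squares beside each link to the label of that link, and pin all remaining pixels off the wires to $p_0^0$. This is consistent: a square lies beside two links only if both are end links of wires, and all end links are plain.

Each clique lies in one cell, and each cell has just two pixels of even coordinate sum. Two points of the drawing at unit distance are always joined by a link. Hence every cell other than a link contains at most one unpinned pixel, and its cost can be cancelled by the data terms.

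By (6) and (7), the wires supply the quadratic terms of $\theta G$. Adjust the data terms at the grid vertices to obtain its linear terms. Minimizing over the interiors of the wires now gives
$$E_0+\theta G(\mathbf u)\tag{8}$$
for a constant $E_0$.

If the policy is not coherent, no arc was reversed. The current labeling then has all bits equal to $0$, and all the costs of Step 1 vanish. In this case $E(\bar{\mathbf x})=E_0$.

*Step 4: Rounding.* The data terms so far may be irrational. Subtract constants so that $f_i(\bar x_i)=0$, changing $E_0$ accordingly. Round every other intended value *upwards* to a rational number, by at most $\theta/(2n)$. This leaves $E(\bar{\mathbf x})$ unchanged and raises any other energy by an amount in $[0,\theta/2]$.

Claim (a) now follows from (8), by reading the bits at the grid vertices. For (b), if $\min G=0$, then no move has energy below $E_0$. Otherwise $\min G\le-1$, and some move has energy at most $E_0-\theta/2$. ■

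*Proof of Theorem 1:* Proposition 1 with one group gives (i). With one group for each class, it gives the algorithm in (ii).

Apply Proposition 2 to the polynomial of Lemma 3. By (a), an optimal move yields a minimizer of the integer-valued $G$, so finding it is NP-hard. By (b), deciding whether an improving move exists is NP-hard in case (iii). That problem is in NP, since energies can be compared exactly.

The instance has $n=O(N^2)$ pixels. Under ETH, independent set on $N$ vertices cannot be solved in time $2^{o(N)}$ [15], which gives the lower bound. For the upper bound, use dynamic programming along the longer side of the lattice. A state is the labeling of one cross-section, so there are at most $M^{\sqrt n}$ states at each step.

For the additive bound, place $r$ disjoint copies of $G$ in a square array, where $r$ is a perfect square. The resulting polynomial is nonnegative for a negative instance, and has minimum at most $-r$ for a positive one. Now $n=O(rN^2)$, while $1/\theta$ is polynomial in $N$ and independent of $r$. So some $r$ polynomial in $N$ satisfies $n^{1-\eta}/\theta<r-\frac12$. By Proposition 2(a), a move within $n^{1-\eta}$ of the optimum then decides the instance. ■

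### D. The Two Types of Labels

*1) Ordered Labels:* Here the middle case of Theorem 1 does not occur. The condition below is the mirror condition of [1], without its requirement on the naming of the choices.

**Proposition 3.** *Let $\mathcal L=\{0,\dots,M-1\}$ and $d(x,y)=|x-y|$. A policy is polarized if it is binary and the midpoints of all its arcs lie in one interval $[\mu,\mu+1]$ with $\mu$ an integer. Every other policy is not coherent.*

*Proof:* Let $m_p$ be the midpoint of an arc $p$, and let $\epsilon_p=\operatorname{sign}(p^1-p^0)$. Then $\sigma_x(p)=\epsilon_p\operatorname{sign}(m_p-x)$. In particular, $\sigma_0(p)\sigma_0(q)=\epsilon_p\epsilon_q$.

If a label lies strictly between $m_p$ and $m_q$, the product at that label is $-\epsilon_p\epsilon_q$. Then $p,q$ both agree and conflict, so the policy is not coherent.

Otherwise all midpoints lie in $[\mu,\mu+1]$, where $\mu=\lfloor\min_pm_p\rfloor$, and every product is $0$ or $\epsilon_p\epsilon_q$. Reversing the decreasing arcs removes all conflicts, and Lemma 1 applies. ■

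Alpha-expansion has the arcs $(y,\alpha)$ for $y\ne\alpha$. If $0<\alpha<M-1$, the midpoints include $\alpha\pm\frac12$. If $\alpha=0$ and $M\ge4$, they include $\frac12$ and $\frac32$, and $\alpha=M-1$ is symmetric. Thus for $M\ge4$ and every $\alpha$, it is NP-complete to decide whether an $\alpha$-expansion can lower the energy.

In contrast, for the regularizer $\sum|x_i-x_j|$ over lattice edges, one minimum cut gives the optimal move of every policy [16].

*2) Unordered Labels:* Here the middle case does occur. For a binary label-determined policy, let $\pi(y)$ be the alternative offered to $y$, when there is one.

**Proposition 4.** *Let $d(x,y)=1(x\ne y)$. Every binary label-determined policy is coherent, and two minimum cuts achieve at least half of the largest possible decrease. The policy is polarized if and only if $\pi$ has no cycle of odd length.*

*Proof:* The sign $\sigma_x(p)$ is nonzero only for $x\in\{p^0,p^1\}$. Distinct arcs have distinct first labels, so they agree exactly when they have the same second label. The classes are therefore indexed by the values of $\pi$.

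Two arcs conflict exactly when one ends where the other starts. So the edges of the conflict graph join $b$ to $\pi(b)$, for the values $b$ of $\pi$ at which $\pi$ is defined. There is no loop. Each component has at most one cycle, and the cycles of length at least three are exactly those of $\pi$. This proves coherence and the last claim.

Put one vertex of each odd cycle in one group, and all other vertices in a second group. Both groups induce bipartite subgraphs, so Proposition 1 applies. ■

For example, the shift $y\mapsto y+1\pmod M$, with $M\ge2$, is in case (i) for even $M$ and in case (ii) for odd $M$.

### E. Other Norms and Dimensions

The classification is not special to (1). In dimension $\nu$, let a clique consist of a centre and one neighbour along each axis. Let its potential be the $\ell_\rho$ norm of the $\nu$ distances from the label of the centre.

**Proposition 5.** *Parts (i)–(iii) of Theorem 1 hold for every fixed $\nu\ge2$ and rational $1<\rho<\infty$. For $\nu\ge3$, each minimum cut is replaced by one submodular function minimization.*

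*Proof:* Lemma 2 and the blocker use only that the potential is increasing in each distance and is a strictly concave function of a sum of increasing functions of the distances. Both properties still hold, also when a constant is added to the sum.

Proposition 1 follows as before. For $\nu\ge3$, we use a polynomial algorithm for submodular minimization that needs only additions, subtractions and comparisons [17].

For hardness, take a lattice of side two in each extra direction. Carry out the construction in one plane, and pin all other pixels to one label. The cliques with two unpinned pixels are still those of the links, each with a constant added under the root. Each pixel still lies in a bounded number of cliques. So the proof of Proposition 2 applies with different constants. ■

## V. CONCLUSION

We have classified the state-preserving update policies of the isotropic gradient model by the complexity of their optimal and improving moves. The following statements assume a fixed label set, arbitrary data terms and P ≠ NP. For ordered labels:

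- Up to naming, the mirror condition of [1] is necessary even for finding an improving move in polynomial time.
- For four or more labels, no polynomial algorithm can test whether an alpha-expansion improves a given labeling.
- For six or more labels, every algorithm built from tractable policies can stop at an unbounded multiple of the minimum, by the example of Section II-A.

For unordered labels:

- Every binary label-determined policy allows an improving move to be found with two minimum cuts.
- Its optimal move is tractable exactly when the policy has no odd cycle.

For either type, a menu with three labels makes both problems hard. These are worst-case results about a single move. They do not address restricted families of data terms or the number of moves needed for convergence.

## REFERENCES

[1] B. Nasihatkon and R. Hartley, "Move-based algorithms for the optimization of an isotropic gradient MRF model," in *Proc. DICTA*, 2012.

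[2] Y. Boykov, O. Veksler, and R. Zabih, "Fast approximate energy minimization via graph cuts," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 23, no. 11, 2001.

[3] V. Lempitsky, C. Rother, S. Roth, and A. Blake, "Fusion moves for Markov random field optimization," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 32, no. 8, 2010.

[4] O. Veksler, "Multi-label moves for MRFs with truncated convex priors," *Int. J. Comput. Vision*, vol. 98, 2012.

[5] P. Kohli, M. P. Kumar, and P. H. S. Torr, "P³ & beyond: Move making algorithms for solving higher order functions," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 31, no. 9, 2009.

[6] V. Kolmogorov and R. Zabih, "What energy functions can be minimized via graph cuts?" *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 26, no. 2, 2004.

[7] F. Barahona, "On the computational complexity of Ising spin glass models," *J. Phys. A*, vol. 15, no. 10, 1982.

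[8] V. Kolmogorov and S. Živný, "The complexity of conservative valued CSPs," *J. ACM*, vol. 60, no. 2, 2013.

[9] P. Fulla and S. Živný, "On planar valued CSPs," arXiv:1602.06323, 2016.

[10] F. Harary, "On the notion of balance of a signed graph," *Michigan Math. J.*, vol. 2, 1953.

[11] D. Schlesinger, "Exact solution of permuted submodular MinSum problems," in *Proc. EMMCVPR*, 2007.

[12] V. Kolmogorov and A. Shioura, "New algorithms for convex cost tension problem with application to computer vision," *Discrete Optim.*, vol. 6, no. 4, 2009.

[13] W. F. McColl, "Planar crossovers," *IEEE Trans. Comput.*, vol. C-30, no. 3, 1981.

[14] V. Choi, "Minor-embedding in adiabatic quantum computation: II. Minor-universal graph design," *Quantum Inf. Process.*, vol. 10, 2011.

[15] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, no. 4, 2001.

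[16] H. Ishikawa, "Exact optimization for Markov random fields with convex priors," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 25, no. 10, 2003.

[17] S. Iwata, "A fully combinatorial algorithm for submodular function minimization," *J. Combin. Theory Ser. B*, vol. 84, no. 2, 2002.
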